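\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{\mathbb{R}^n_*}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf On control-Lyapunov functions that cannot be merged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging asks for a Control Lyapunov Function (CLF) that agrees with a constraint-shaped ``father'' function near the boundary of its domain and with a quadratic ``mother'' function near the origin. The usual constructions assume that the two functions share a control. For controllable linear systems, we show that this assumption is unnecessary when the domain is strictly star-shaped. Our main result is that, for other domains, merging may be impossible by any method. Every controllable single-input linear system of order at least five has a CLF with quadratic bounds, decaying exponentially under a globally Lipschitz feedback, such that none of its sublevel sets can be kept invariant and steered to the origin by a continuous static feedback with Hurwitz closed-loop linearization. Consequently, there are smooth control-affine systems, linear and controllable near the origin, that are globally exponentially stabilizable by Lipschitz feedback, yet admit no continuous static global stabilizer that is locally linear-quadratic optimal. The obstruction does not come from additional equilibria. It is a loop of vector fields detected by the suspended Hopf map.
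\end{abstract}

\section{Introduction}
Suppose that one feedback stabilizes a large set of states within the constraints, and that another one is optimal near the origin. It is natural to ask for a single continuous feedback with both qualities. Blanchini, Fabiani and Grammatico \cite{BFG} approach this question for linear systems by merging a constraint-shaped CLF, the father, with the Riccati function, the mother. Their method builds on the control-sharing property \cite{AP,GBC}, which can fail outside the plane, and they give convex tests for shaping a father that has it.

This leaves a more basic question. When control-sharing fails, is it only the method that fails, or can constraint satisfaction and local optimality be incompatible for every continuous feedback? We show that both cases occur.

\subsection{Why might merging fail?}
The problem of uniting a local and a global controller goes back to \cite{TK}. Prieur and Praly \cite{PP,Pri} showed that continuous static feedback does not always suffice. In their planar example the linearization is not stabilizable, and every interpolation between the two controllers creates an equilibrium. That mechanism is absent for controllable single-input linear systems (Lemma~\ref{lem:convex} below).

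For systems with stabilizable linearization, Benachour, Stein Shiromoto and Andrieu \cite{BSA} study \emph{global asymptotic stabilization with prescribed local behavior}: find a global stabilizer whose derivative at the origin is a given stabilizing gain. Solutions are known under matrix inequalities of control-sharing type \cite{AP,BSA}, for strict-feedback and feedforward systems \cite{EPK,BSA}, and for feedback-linearizable systems \cite{BL}. To our knowledge, no globally stabilizable control-affine system with controllable linearization was known for which this problem has no solution.

Related topological results are also positive. Stable vector fields with convex Lyapunov functions can be deformed into each other through stable fields \cite{JS}. The space of all smooth globally asymptotically stable fields on $\R^n$ is path-connected and simply connected for $n \neq 4,5$ \cite{Kva}. These deformations, however, need not be realizable by feedback. Our obstruction compares them with those that are.

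\subsection{Contribution}
After the preliminaries (\S\ref{sec:prel}), we obtain the following results.
\begin{itemize}
\item For controllable linear systems with any number of inputs, a father with strictly star-shaped domain can be merged with every quadratic mother, without control-sharing and without shrinking the domain (\S\ref{sec:star}).
\item For controllable single-input linear systems, we define an index of a stabilizing feedback. It must be trivial for merging to be possible (\S\ref{sec:index}).
\item For every such system of order $n \geq 5$, we construct a globally Lipschitz, exponentially stabilizing feedback with nontrivial index (\S\ref{sec:constr}).
\item We deduce the main result, Theorem~\ref{th:main}: the associated CLF cannot be merged with any quadratic CLF. It follows that the problem of \cite{BSA} can be unsolvable for every stabilizing gain, even for a globally exponentially stabilizable system with controllable linearization (\S\ref{sec:appl}).
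\end{itemize}
All impossibility statements concern continuous, static, time-invariant feedback.

\section{Problem formulation and preliminaries}\label{sec:prel}
\subsubsection*{Notation}
We write $\Rs \coloneqq \R^n \setminus \{0\}$, $S$ for the unit sphere, and $\mc{L}_{(V/\mu)} \coloneqq \{x \mid V(x) \leq \mu\}$ for $\mu>0$. Smooth means $C^\infty$, homogeneous means positively homogeneous, and $\nabla V$ is a row vector. The image of a vector field $X$ under a diffeomorphism $H$ is $H_*X \coloneqq (DH\,X) \circ H^{-1}$.

\subsection{An illustrative example}
\begin{example}\label{ex:chain}
Consider the chain of integrators $y^{(n)} = u$, written as $\dot x = Ax + Bu$ with $x = (y, \dot y, \ldots, y^{(n-1)})$. The state that corresponds to the signal $e^{-\lambda t}y(t)$ is $e^{-\lambda t} M_\lambda x(t)$, where $M_\lambda$ is lower triangular with unit diagonal, is polynomial in $\lambda$, and $M_0 = I$. Differentiation gives
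\begin{equation}\label{eq:shift}
M_\lambda (A - \lambda I) M_\lambda^{-1} = A + BK_\lambda, \quad M_\lambda B = B,
\end{equation}
with $K_\lambda$ continuous in $\lambda$ and $K_0 = 0$. Thus, up to a change of coordinates, feedback can add the term $-\lambda x$ to the dynamics. This term points into a strictly star-shaped set, but it may point out of a more general one.
\hfill$\square$
\end{example}
\smallskip

We deal with linear systems
\begin{equation}\label{eq:lin}
\dot x = Ax + Bu, \quad x \in \R^n,\ u \in \R^m,
\end{equation}
and with smooth control-affine systems
\begin{equation}\label{eq:aff}
\dot x = f(x) + g(x)u, \quad f(0) = 0,
\end{equation}
for which we set $A \coloneqq Df(0)$ and $B \coloneqq g(0)$. When $m = 1$, we write $b$ for $B$. The following assumption holds throughout.

\smallskip
\begin{assumption}
The pair $(A,B)$ is controllable.\hfill$\square$
\end{assumption}
\smallskip

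By applying Example~\ref{ex:chain} to each chain of the Brunovsk\'y form \cite{Son}, we obtain continuous families $M_\lambda$, $K_\lambda$ as in \eqref{eq:shift} for every such pair.

\subsection{Merging control Lyapunov functions: Background}
A \emph{candidate} is a continuous, positive definite, radially unbounded function $V$ that is smooth on $\Rs$. A control law $u$ \emph{decreases} $V$ on a set if $\nabla V(x)(f(x) + g(x)u(x)) < 0$ at each nonzero point of that set.

\smallskip
\begin{definition}[CLF and control-sharing \textup{\cite{GBC,BFG}}]
A candidate $V$ is a CLF if some law decreases it on $\R^n$, and a CLF with domain $D = \mc{L}_{(V/\mu)}$ if some law decreases it on $D$. Two CLFs share a control if one law decreases both.
\hfill$\square$
\end{definition}
\smallskip

These inequalities are strict and affine in $u$. Hence, by a partition of unity, the law can be taken smooth away from zero. For the same reason, decrease is preserved by \emph{blending}, i.e., by passing from one law to another through convex combinations with smooth weights.

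We say that a law \emph{stabilizes} $D$ if $D$ is forward invariant, the origin is stable, and all solutions in $D$ converge to it. A \emph{mother pair} $(P,K)$ satisfies
\[
P \succ 0, \quad (A+BK)^\top P + P(A+BK) \prec 0.
\]
The main example is the Riccati matrix with the Linear Quadratic Regulator (LQR) gain, for positive definite weights. Every stabilizing gain belongs to a mother pair. By Finsler's lemma, so does the matrix of every quadratic CLF of \eqref{eq:lin}.

\subsection{Problem formulation: Unrestricted merging}
\begin{definition}[Merging]
Let $V$ be a CLF with domain $D$. A merging of $V$ and $x^\top Px$ is a CLF with the same domain that equals $V$ near $\partial D$ and outside $D$, and equals $x^\top Px$ near the origin.
\hfill$\square$
\end{definition}
\smallskip

In contrast with the gradient-type merging of \cite{GBC,BFG}, nothing is prescribed in the intermediate region. We ask whether a merging always exists.

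\section{Merging without control-sharing}\label{sec:star}
Fix a mother pair $(P,K)$. The first two lemmas apply to \eqref{eq:aff}. They are variants of familiar patching arguments \cite{WB,AP}.

\smallskip
\begin{lemma}\label{lem:chain}
Let $V_0, \ldots, V_l$ be candidates with sublevel sets $D_i$ such that $D_{i+1} \subset \inte D_i$. Let $u_0, \ldots, u_l$ be locally Lipschitz on $\Rs$, and let $u_{l+1}(x) = Kx$. Suppose that, for each $i$, the law $u_i$ decreases $V_i$ on $\partial D_i$ and $u_{i+1}$ decreases $V_i$ on $D_i$. Then a blend of these laws stabilizes $D_0$, equals $u_0$ near $\partial D_0$ and outside $D_0$, and equals $Kx$ near the origin.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Pass from $u_i$ to $u_{i+1}$ in a thin inner collar of $\partial D_i$, disjoint from $D_{i+1}$, on which both decrease $V_i$. The resulting law decreases $V_i$ on $D_i \setminus \inte D_{i+1}$ for $i<l$, and $V_l$ on $D_l$. Hence each $D_i$ is forward invariant, and solutions enter these sets in turn and converge to zero.
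\end{proof}

\smallskip
\begin{lemma}\label{lem:clf}
Let $V$ be a CLF with domain $D = \mc{L}_{(V/\mu)}$. If a smooth law $u$ stabilizes $D$, decreases $V$ on $\partial D$, and equals $Kx$ near the origin, then $u$ decreases on $D$ some merging of $V$ and $x^\top Px$.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Choose $0<2\nu < \mu' < \mu'' < \mu$ such that $u$ decreases $V$ on $\{\mu' \leq V \leq \mu\}$ and decreases $x^\top Px$ on $\{x^\top Px \leq 2\nu\} \subset \{V < \mu'\}$. Since $D$ is attracted to zero uniformly, every nonzero backward orbit leaves $D$. Thus the orbit of a point between $\{V = \mu''\}$ and $\{x^\top Px = \nu\}$ crosses each of these surfaces once and transversally, at times $-t_1(x)$ and $t_2(x)$ that are smooth in $x$.

Let $\vartheta$ be smooth, with $\vartheta = 0$ on $(-\infty,0]$, $\vartheta = 1$ on $[1,\infty)$, and $\vartheta' > 0$ in between. Set $\omega \coloneqq \vartheta(t_2/(t_1+t_2))$ between the surfaces, $\omega \coloneqq 1$ outside and $\omega \coloneqq 0$ inside. Take smooth nondecreasing $\alpha_1, \alpha_2$ and constants $d_1 \in (\mu',\mu'')$, $d_2 \in (\nu,2\nu)$ with
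\begin{align*}
\alpha_1(s) &= 0 \ \ (s \leq \mu'), & \alpha_1(s) &= s - d_1 \ \ (s \geq \mu''),\\
\alpha_2(s) &= s \ \ (s \leq \nu), & \alpha_2(s) &= d_2 \ \ (s \geq 2\nu).
\end{align*}
The function $\alpha_1(V) + \alpha_2(x^\top Px) + (d_1 - d_2)\omega$ equals $V$ on $\{V \geq \mu''\}$ and $x^\top Px$ near zero. At each point of $D \setminus \{0\}$ its three terms have nonpositive derivatives, and at least one is negative.
\end{proof}

\smallskip
\begin{theorem}\label{th:star}
Let $(P,K)$ be any mother pair.
\begin{enumerate}
\item[i)] Let $V$ be a CLF for \eqref{eq:lin} whose domain $D$ is strictly star-shaped, i.e., $\nabla V(x)x > 0$ on $\partial D$. Then $V$ and $x^\top Px$ have a merging. It is decreased on $D$ by a smooth law equal to $Kx$ near the origin.
\item[ii)] Let a locally Lipschitz law $k$, with $k(0)=0$, stabilize \eqref{eq:aff} globally asymptotically and locally exponentially. Suppose that $k_0(x) \coloneqq \lim_{t \downarrow 0} k(tx)/t$ exists for all $x$. Then $k$ can be modified in an arbitrarily small neighborhood of the origin to give a locally Lipschitz global stabilizer equal to $Kx$ near the origin.\hfill$\square$
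\end{enumerate}
\end{theorem}
\smallskip

\begin{proof}
Call $(N,h)$ a \emph{homogeneous pair} for $(A,B)$ if $N$ is a candidate homogeneous of degree two, $h$ is homogeneous of degree one and smooth on $\Rs$, and $h$ decreases $N$ for \eqref{eq:lin}. We first connect any such pair to $(x^\top Px, Kx)$.

Replacing $A$ by $A - \lambda I$ subtracts $2\lambda N$ from the derivative of $N$ (compare \cite{JS}). Hence both pairs are homogeneous pairs for $(A - \lambda I, B)$ for all $\lambda \geq 0$. By compactness of $S$, so are all their convex combinations for some large $\lambda = \bar\lambda$. Increase $\lambda$ from $0$ to $\bar\lambda$, follow the convex combinations, and decrease $\lambda$ to $0$. By \eqref{eq:shift}, the substitution
\[
(N,h) \mapsto (N \circ M_\lambda^{-1},\ K_\lambda x + h \circ M_\lambda^{-1})
\]
turns this into a path of homogeneous pairs for $(A,B)$, continuous in $C^1(S) \times C^0(S)$. By uniform continuity, a fine sampling gives pairs $(N_i,h_i)$, $0 \leq i \leq l$, from $(N,h)$ to $(x^\top Px, Kx)$, such that $h_i$ also decreases $N_{i+1}$ for $i<l$.

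i) Each ray crosses $\partial D$ once and transversally. So the squared gauge $N$ of $D$ is a candidate, and $\nabla N$ is a positive multiple of $\nabla V$ on $\partial D$. Let $h$ be the homogeneous extension of a smooth law that decreases $V$ on $\partial D$. Apply Lemma~\ref{lem:chain} with $V_i = N_i$, $D_0 = D$, $u_0 = h$ and $u_{i+1} = h_i$, and then Lemma~\ref{lem:clf}.

ii) The Lipschitz bound implies that $k_0$ is Lipschitz and that $k = k_0 + o(|x|)$. Solutions of $\dot x = Ax + Bk_0(x)$ are limits of rescaled closed-loop solutions, so they inherit the exponential estimate. By Rosier's theorem \cite{Ros}, a continuous, homogeneous, asymptotically stable field has a homogeneous strict Lyapunov function that is smooth on $\Rs$. A power $N$ of this function has degree two. Smoothing $k_0$ on $S$ gives a homogeneous pair $(N,h)$.

Near the origin, $k$ decreases $N$ for \eqref{eq:aff}, and the inequalities for the $h_i$ hold for \eqref{eq:aff} too, since the neglected terms of the vector field are $o(|x|)$. Apply Lemma~\ref{lem:chain} with $u_0 = k$ and $D_0$ small. Solutions that start outside $D_0$ follow $k$ until they enter it.
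\end{proof}

\smallskip
\begin{remark}
Part i) covers all convex fathers and all homogeneous ones, in particular the smoothed CLFs of \cite{BFG}.
\hfill$\square$
\end{remark}

\section{A necessary condition for merging}\label{sec:index}
From now on, $m = 1$.

\subsection{The index of a stabilizing feedback}
Let $\mc{N}$ be the space of continuous maps $\Rs \to \Rs$, with the compact-open topology. We call $F \in \mc{N}$ \emph{stable} if it is smooth, $|F(x)| \leq C|x|$ for some $C$, and the origin is globally asymptotically stable for $\dot x = F(x)$, where $F(0) \coloneqq 0$. Its flow $\phi_t$ is complete on $\Rs$ and has no periodic points there. Therefore
\[
\gamma_F(t)(x) \coloneqq \tfrac{1+t}{t}\,(\phi_t(x) - x), \quad 0 < t < \infty,
\]
extends to a path $[0,\infty] \to \mc{N}$ from $F$ to $-\id$. This is the classical homotopy of \cite[\S 52]{KZ} and \cite{Son}, which is used with parameters in \cite{Kva}.

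For a path $\gamma$ in $\mc{N}$ between stable fields $F_0$ and $F_1$, let
\[
\sigma(\gamma) \coloneqq [\gamma_{F_0}^{-1} \cdot \gamma \cdot \gamma_{F_1}] \in \pi_1(\mc{N}, -\id).
\]
This class is multiplicative under concatenation and invariant under homotopies with fixed ends. For a closed path $\gamma$, it is trivial exactly when $\gamma$ is null-homotopic.

A path $(F_s)$ of stable fields is a \emph{stable path} if $F_s(x)$ and $DF_s(x)$ are continuous in $(s,x)$ and the flows obey a common estimate $|\phi^s_t(x)| \leq Ce^{-t/C}|x|$, $t \geq 0$. In that case $(s,t) \mapsto \gamma_{F_s}(t)$ is continuous on $[0,1] \times [0,\infty]$, so \emph{$\sigma$ is trivial on stable paths}.

A \emph{closed-loop field} is a field of the form $Ax + bu(x)$. Let $\mc{F}$ be the set of closed-loop fields in $\mc{N}$ of degree $(-1)^n$, which is the degree of $-\id$. It contains all stable closed-loop fields.

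\smallskip
\begin{lemma}\label{lem:convex}
For $n \geq 2$, the set $\mc{F}$ is convex.\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
In the coordinates of Example~\ref{ex:chain}, a closed-loop field reads $(x_2, \ldots, x_n, v(x))$. It lies in $\mc{N}$ if and only if the continuous function $v$ has a constant nonzero sign on each open half of the $x_1$-axis. It is then linearly homotopic in $\mc{N}$ to the field with $v$ equal to one of $-x_1$, $x_1$, $|x_1|$, $-|x_1|$. The respective degrees are $(-1)^n$, $(-1)^{n-1}$, $0$, $0$. Hence $\mc{F}$ is described by the convex condition $x_1 v(x_1,0,\ldots,0) < 0$ for $x_1 \neq 0$.
\end{proof}

\smallskip
\begin{definition}[Index]
For a stable closed-loop field $F$, set $\ind F \coloneqq \sigma(\gamma)$, where $\gamma$ is any path in $\mc{F}$ from $F$ to a Hurwitz linear field $(A+bK)x$.
\hfill$\square$
\end{definition}
\smallskip

The choices do not matter. Indeed, $\mc{F}$ is convex, and any two Hurwitz closed-loop matrices are joined by a stable path of such matrices, obtained by moving all eigenvalues linearly to $-1$. In particular, Hurwitz linear closed-loop fields have trivial index.

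\subsection{One level set determines the index}
\begin{lemma}\label{lem:local}
Let $F_0$, $F_1$ be stable closed-loop fields, and let $V$ be a candidate with $\nabla V F_0 < 0$ on $\Rs$. If $F_0 = F_1$ near $\Sigma \coloneqq \{V = \mu\}$, then $\ind F_0 = \ind F_1$.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Every nonzero orbit of $F_0$ crosses $\Sigma$ once and transversally, so $\Rs$ deformation retracts onto $\Sigma$. It therefore suffices to compare the two defining loops after restricting all maps to $\Sigma$.

Use straight segments from $F_0$ and $F_1$ to the same linear field. These agree on $\Sigma$. So do $\gamma_{F_0}(t)$ and $\gamma_{F_1}(t)$ on some interval $[0,t_0]$ with $t_0>0$. For $t \in [t_0,\infty]$, the two flows define paths of maps $p_t \colon \Sigma \to \{V < \mu\}$ with the same ends, where $p_\infty = 0$. The set $\{V < \mu\}$ is contracted to a point by the flow of $F_0$. Hence the two paths are homotopic, with fixed ends, through maps $p \colon \Sigma \to \{V < \mu\}$. Every such map satisfies $p(x) - x \neq 0$, so this gives a homotopy between the remaining parts of the loops.
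\end{proof}

\smallskip
\begin{proposition}\label{prop:obstr}
Let $F = Ax + bk(x)$ be stable with nontrivial index. Let $V$ be a candidate with $\nabla V F < 0$ on $\Rs$, and let $D = \mc{L}_{(V/\mu)}$. Suppose that $u \colon D \to \R$ is continuous and
\begin{equation}\label{eq:u}
\left\{
\begin{aligned}
&u(x) = Kx + o(|x|), \ \text{ with } A + bK \text{ Hurwitz},\\
&\nabla V(x)(Ax + bu(x)) \leq 0 \ \text{ on } \partial D.
\end{aligned}
\right.
\end{equation}
Then $\dot x = Ax + bu(x)$ has a solution that remains in a compact subset of $D \setminus \{0\}$ for all $t \geq 0$.
\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
Complete $K$ to a mother pair, and choose $E \coloneqq \{x^\top Px \leq 2\nu\} \subset \inte D$ on which $u$ decreases $x^\top Px$. The laws $(1 - 1/j)u + k/j$ decrease $V$ on $\partial D$. Approximating them, we obtain smooth laws $u_j$ that decrease $V$ on $\partial D$ and converge to $u$ uniformly on $D$. For large $j$, they also decrease $x^\top Px$ on $\{\nu \leq x^\top Px \leq 2\nu\}$.

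Suppose that, for one such $j$, all solutions under $u_j$ that start in $D$ reach $\inte E$. Blend $u_j$ into $Kx$ across the shell just mentioned. Also blend it into $k$ across a collar $\{\mu' \leq V \leq \mu\}$, disjoint from $E$, on which both decrease $V$, and use $k$ outside $D$. The result is a stable closed-loop field that equals $F$ near $\partial D$ and $(A+bK)x$ near the origin. By Lemma~\ref{lem:local}, applied on $\partial D$ and on a small ellipsoid, its index is both nontrivial and trivial, which is absurd.

So, for each large $j$, some solution under $u_j$ stays in $D \setminus \inte E$ for all $t \geq 0$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution under $u$ in the same set.
\end{proof}

\section{A feedback with nontrivial index}\label{sec:constr}
We perturb a periodic linear flow. Along the perturbed flow, $|x|$ grows except near a few cones, and a slow drift brings the state near those cones. The drift is a gradient field transported by a diffeomorphism that reverses one circle, and this reversal produces the index. The use of a strongly twisting conjugacy near a periodic flow is in the spirit of \cite{AK}.

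Let $n \geq 5$, and write $x = (z,\xi) \in \mathbb{C} \times \R^{n-2}$. Let $\Omega$ be block diagonal on $\R^{n-2}$, with blocks $\left[\begin{smallmatrix} 0 & -j \\ j & 0 \end{smallmatrix}\right]$ for $j = 2, \ldots, \lfloor n/2 \rfloor$, and with one scalar zero block if $n$ is odd. Since $n \geq 5$, \emph{there are at least two blocks}. Set
\[
J_1x \coloneqq (iz,0), \quad J_2x \coloneqq (0,\Omega\xi), \quad J \coloneqq J_1 + J_2.
\]
Then $J$ is skew-symmetric, $e^{2\pi J} = I$, and its eigenvalues are distinct. Fix $b$ such that $(J,b)$ is controllable. In this section, $A = J$. The set $Z \coloneqq S \cap \ker J$ has two points if $n$ is odd and is empty otherwise.

We use polar coordinates $r = \log|x|$, $\theta = x/|x|$, and regard $J$, $J_1$, $J_2$ also as tangent fields on $S$. For a function $a$ and a tangent field $T$ on $S$, the symbol $[a,T]$ denotes the homogeneous field
\[
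\dot r = a(\theta), \quad \dot\theta = T(\theta),
\]
as well as its restriction $\theta \mapsto a(\theta)\theta + T(\theta)$ to $S$.

\subsection{Reversing a circle}
Let $\Lambda \succeq 0$ be a different multiple of the identity on each block of $\Omega$. Let $\eta$ be smooth and nondecreasing, with $\eta = 0$ on $[0,\frac13]$ and $\eta = 1$ on $[\frac23,1]$. For $\theta = (z,\xi) \in S$, define
\[
\psi_0(\theta) \coloneqq |\xi|^2 + \eta(|\xi|^2)\,\xi^\top \Lambda \xi, \quad Y \coloneqq -\mathrm{grad}_S\,\psi_0.
\]
Along a meridian $(z_0\cos\alpha, \xi_0\sin\alpha)$, with $|z_0|=|\xi_0|=1$, the derivative of $\psi_0$ is positive for $0 < \alpha < \pi/2$. Near $\{z = 0\}$, $\psi_0$ is the quadratic form $\xi^\top(I+\Lambda)\xi$. Hence the zero set of $Y$ is $\Gamma \coloneqq \Gamma_1 \cup \Gamma_2$, where $\Gamma_1$ is the circle $\{\xi = 0\}$, and $\Gamma_2$ consists of the unit vectors $(0,\xi)$ with $\xi$ in a single block. Thus $\Gamma_2$ is a disjoint union of circles and $Z$.

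The field $Y_1(\theta) \coloneqq (z,0) - |z|^2\theta$ points along the meridians towards $\Gamma_1$, and $\psi_0$ is invariant under $e^{tJ_1}$ and $e^{tJ_2}$. Therefore
\begin{equation}\label{eq:orth}
\langle Y, Y_1\rangle \geq 0, \quad \langle Y, J_1\rangle = \langle Y, J_2\rangle = 0.
\end{equation}

Choose a unit vector $w \in \R^{n-2}$ that does not lie in a single block. The three-dimensional space $\Pi \coloneqq \mathbb{C} \times \R w$ contains $\Gamma_1$ and misses $\Gamma_2$. Let $O_\alpha$ be the rotation by the angle $\alpha$ in the plane spanned by $(i,0)$ and $(0,w)$. Let $\chi \colon S \to [0,1]$ be a smooth function of $\dist(\theta,\Pi)^2$ that equals $1$ near $\Pi \cap S$ and $0$ near $\Gamma_2$. Since $\chi$ is invariant under $O_\alpha$,
\[
G_s(\theta) \coloneqq O_{\pi s \chi(\theta)}\,\theta
\]
is a diffeomorphism of $S$, with inverse $G_{-s}$. Put $G \coloneqq G_1$.

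Let $U$ be the open $d$-neighborhood of $\Gamma$ in $S$. We take $d$ so small that $U$ is a disjoint union of tubular neighborhoods, every $G_s$ is the identity on those around $\Gamma_2$, and on the one around $\Gamma_1$ we have
\[
\psi_0 = |\xi|^2, \quad G(z,\xi) = (\bar z,\ \xi - 2(w^\top\xi)w).
\]
On $U$, the map $G$ is thus a local isometry that preserves $U$ and $\psi_0$. Consequently,
\[
\psi \coloneqq \psi_0 \circ G^{-1}, \quad \tilde Y \coloneqq G_*Y
\]
satisfy $\psi = \psi_0$ and $\tilde Y = Y$ on $U$. On the other hand, $G$ reverses $\Gamma_1$, so
\begin{equation}\label{eq:flip}
(G^{-1})_*J = J_2 - J_1 \quad \text{on } \Gamma.
\end{equation}

\subsection{A stable field close to the periodic flow}
Let $\rho \colon S \to [-1,1]$ be smooth and depend only on the distance to $\Gamma$, with $\rho = -1$ near $\Gamma$ and $\rho = 1$ outside $U$. Both $U$ and $\rho$ are invariant under $e^{tJ}$. Let $\eps, \delta > 0$, with
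\begin{equation}\label{eq:delta}
\delta \max_S \big(|Y| + |\tilde Y|\big) < \min_{S \setminus U} |J\theta|.
\end{equation}
By \eqref{eq:orth} on $U$ and by \eqref{eq:delta} outside $U$,
\begin{equation}\label{eq:zeros}
J + t\delta\tilde Y \ \text{ vanishes only on } Z, \text{ for } t \in [0,1].
\end{equation}

Define $T \coloneqq (1-\rho)J + \delta\tilde Y$. The first term vanishes outside $U$ and annihilates $\psi$ on $U$. Hence
\begin{equation}\label{eq:dpsi}
d\psi(T) = -\delta\,|Y \circ G^{-1}|^2,
\end{equation}
which is negative off $\Gamma$. Choose $\kappa>0$ so large that $\kappa\, d\psi(T) \leq -2\eps$ wherever $\rho > -1$, and set $N(x) \coloneqq |x|^2 e^{2\kappa\psi(\theta)}$. Along any field $[a,T]$ with $a \leq \eps\rho$, we get
\begin{equation}\label{eq:N}
\dot N = 2\big(a + \kappa\,d\psi(T)\big)N \leq -2\eps N.
\end{equation}

Next, consider the norm-preserving diffeomorphisms $\Phi_\tau(x) \coloneqq e^{\tau rJ/\eps}x$ of $\Rs$, for $\tau \in [0,1]$. The field $(\Phi_\tau)_*[\eps\rho,T]$ is
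\begin{equation}\label{eq:twist}
\left\{
\begin{aligned}
\dot r &= \eps\rho(\theta),\\
\dot\theta &= (1 - \rho + \tau\rho)J\theta + \delta e^{\tau rJ/\eps}\,\tilde Y(e^{-\tau rJ/\eps}\theta).
\end{aligned}
\right.
\end{equation}
By \eqref{eq:N}, this is a stable path. Its end at $\tau = 1$ is
\begin{equation}\label{eq:X}
X(x) \coloneqq Jx + \eps\rho(\theta)x + \delta|x|\,e^{rJ/\eps}\,\tilde Y(e^{-rJ/\eps}\theta).
\end{equation}
We join $X$ to a linear field by the segment
\[
X_s(x) \coloneqq (1-s)X(x) + s(J - \eps I)x, \quad s \in [0,1].
\]
By \eqref{eq:zeros}, applied at $e^{-rJ/\eps}\theta$, the tangential part of $X_s$ vanishes only for $\theta \in Z$. There $\dot r = -\eps$, so $X_s \in \mc{N}$.

\subsection{Computing the class of the segment}
We need one classical fact: \emph{the loop of maps $(z,\xi) \mapsto (e^{i\alpha}z,\xi)$, $\alpha \in [0,2\pi]$, is not null-homotopic in the space of continuous maps $S \to \Rs$.} Indeed, its Hopf construction is, up to sign, the $(n-2)$-fold suspension of the Hopf map \cite{Whi}, which generates $\pi_{n+1}(S^n) \cong \mathbb{Z}_2$ \cite[Cor.~4J.4]{Hat}.

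\smallskip
\begin{proposition}\label{prop:class}
The class $\sigma((X_s)_{s \in [0,1]})$ is nontrivial.\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
\emph{Step 1: Closing the path.}
Return from $X_1 = [-\eps,J]$ to $X$ along the segments
\[
[-\eps,J] \to [-\eps,T] \to [\eps\rho,T],
\]
followed by \eqref{eq:twist}. The first segment is a stable path because $\dot r = -\eps$, and the second is one by \eqref{eq:N}. It thus suffices to show that the resulting loop, restricted to $S$, is not null-homotopic. From now on, all homotopies are free homotopies of loops of maps $S \to \Rs$.

On $S$, the path \eqref{eq:twist} is the segment from $[\eps\rho,T]$ to $[\eps\rho,T']$, where $T' \coloneqq J + \delta\tilde Y$. By \eqref{eq:zeros}, and since $\rho = -1$ on $Z$, we may move the vertex $[-\eps,J]$ linearly to $[-\eps,T']$.

Let $T_0$, $T_1$ be tangent fields without zeros off $Z$. Call a continuous function $a$ \emph{admissible} if it is negative on $Z$, and positive at every other point where some convex combination of $T_0$ and $T_1$ vanishes. The segments
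\[
[-\eps,T_0] \to [a,T_0] \to [a,T_1] \to [-\eps,T_1] \to [-\eps,T_0]
\]
then form a loop of maps without zeros. The admissible functions form a convex set, so the homotopy class $L(T_0,T_1)$ of this loop does not depend on $a$.

Our loop represents $L(T,T')$, with $a = \eps\rho$. To check this, note that $T \neq 0$ off $\Gamma$ by \eqref{eq:dpsi}, and that $T = 2J$ on $\Gamma$. On $U$, a convex combination $(1 - \rho + \tau\rho)J + \delta Y$ can vanish only on $\Gamma$, by \eqref{eq:orth}. There it equals $(2-\tau)J$, which vanishes only on $Z$. Outside $U$ we have $\rho = 1$.

\emph{Step 2: Undoing the diffeomorphism.}
Let $U_0$ be the union of the components of $U$ that meet $Z$. Let $\mc{T}$ be the space of continuous tangent fields that have no zeros off $Z$ and have positive inner product with $Y$ on $U_0 \setminus Z$. A function that is negative on $Z$ and positive outside $U_0$ is admissible for all pairs in $\mc{T}$. Hence $L(T_0,T_1)$ depends only on the path components of $T_0$ and $T_1$ in $\mc{T}$. Define
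\[
T_\pm \coloneqq Y \pm J_1 + J_2.
\]

The fields $(G_s^{-1})_*T$ form a path in $\mc{T}$, because $G_s = \id$ on $U_0$ and $\langle T,Y\rangle = \delta|Y|^2$ there. By \eqref{eq:dpsi} and \eqref{eq:flip}, its end $\hat T \coloneqq (G^{-1})_*T$ satisfies
\[
\langle \hat T, Y\rangle = \delta|Y|^2 \ \text{ on } S, \qquad \hat T = 2T_- \ \text{ on } \Gamma.
\]
Since $\langle T_-,Y\rangle = |Y|^2$, and $T_- \neq 0$ on $\Gamma \setminus Z$, the segment from $\hat T$ to $T_-$ lies in $\mc{T}$. Likewise, by \eqref{eq:orth} and \eqref{eq:delta}, the segments $T' \to J + \delta Y \to T_+$ lie in $\mc{T}$. We conclude that
\[
L(T,T') = L(T_-,T_+).
\]

\emph{Step 3: Reduction to linear maps.}
Let $(p,q)$ run once around the boundary of $[-1,1]^2$. For $t \in [0,1]$, consider the loop $[a_p, T_{p,q}^t]$, where
\begin{align*}
a_p &\coloneqq \eps\,(p|z|^2 - |\xi|^2),\\
T^t_{p,q} &\coloneqq (1-t)Y + t\eps(p+1)Y_1 + qJ_1 + J_2.
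\end{align*}
For $t < 1$, \eqref{eq:orth} shows that $T^t_{p,q}$ can vanish only on $\Gamma$, where it equals $qJ_1 + J_2$. So it vanishes only on $Z$, where $a_p = -\eps$, and on $\Gamma_1$ when $q = 0$, where $a_p = \eps p = \pm\eps$. These maps therefore have no zeros. At $t = 0$ the loop represents $L(T_-,T_+)$, with $a = a_1$. At $t = 1$ it consists of the invertible linear maps
\[
(z,\xi) \mapsto \big((\eps p + iq)z,\ (\Omega - \eps I)\xi\big).
\]
The number $\eps p + iq$ winds once around zero. After composition with a constant invertible matrix, this loop is homotopic, up to orientation, to the one recalled before the proposition. Hence it is not null-homotopic.
\end{proof}

\subsection{Realization with a single input}
The field $X$ need not be a closed-loop field. However, it is close enough to $Jx$ to be conjugate to one.

\smallskip
\begin{proposition}\label{prop:real}
For suitable $\eps,\delta>0$, there are a stable field $F = Jx + bk(x)$ with nontrivial index and $k$ globally Lipschitz, and a candidate $V$ with
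\[
c_1|x|^2 \leq V(x) \leq c_2|x|^2, \quad \nabla V F \leq -2\eps V \ \text{ on } \Rs,
\]
where $c_1,c_2>0$. The sublevel sets of $V$ are homeomorphic to closed balls.
\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
By controllability, there is $c \in \R^n$ with $c^\top J^j b = 0$ for $0 \leq j \leq n-2$ and $c^\top J^{n-1}b = 1$. The rows $c^\top J^j$, $0 \leq j \leq n-1$, form a basis. Let $y(x) \coloneqq c^\top x$, and define $H_s \colon \Rs \to \R^n$ through the Lie derivatives
\begin{equation}\label{eq:H}
c^\top J^j H_s(x) = L^j_{X_s} y(x), \quad 0 \leq j \leq n-1.
\end{equation}
With $Jx$ in place of $X_s$, this formula gives the identity map.

Let $\zeta \coloneqq e^{2\pi\eps}$. Since $e^{2\pi J} = I$, we have $X_s(\zeta x) = \zeta X_s(x)$, and hence $H_s(\zeta x) = \zeta H_s(x)$. Choose first $\eps$ small, with $\zeta \leq 2$, and then $\delta$ small depending on $\eps$. By \eqref{eq:X}, this makes all the $X_s$ as close to $Jx$ as we wish in the $C^n$ norm on $\{1 \leq |x| \leq 2\}$. We can thus ensure $\|DH_s - I\| \leq \frac12$ on that shell and, by scaling, on all of $\Rs$.

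With $H_s(0) \coloneqq 0$, the map $H_s - \id$ is then $\frac12$-Lipschitz on $\R^n$. So the maps $H_{s,t} \coloneqq (1-t)\id + tH_s$, $t \in [0,1]$, are uniformly bi-Lipschitz homeomorphisms of $\R^n$ and diffeomorphisms of $\Rs$. Set
\[
F_{s,t} \coloneqq (H_{s,t})_*X_s \in \mc{N}.
\]
The sides $s = 0$ and $s = 1$ of this square are stable paths. By Proposition~\ref{prop:class}, the path $s \mapsto F_{s,1}$ therefore has nontrivial $\sigma$.

Differentiating \eqref{eq:H} along $X_s$ gives
\[
c^\top J^j\big(DH_s\,X_s - JH_s\big) = 0, \quad 0 \leq j \leq n-2.
\]
Thus $F_{s,1}(x) - Jx \in \R b$, i.e., each $F_{s,1}$ is a closed-loop field. It lies in $\mc{F}$, being homotopic in $\mc{N}$ to a stable field. Moreover, $H_1$ is linear, so $F_{1,1}$ is linear and Hurwitz. Hence $F \coloneqq F_{0,1}$ has nontrivial index.

Finally, put $V \coloneqq N \circ \Phi_1^{-1} \circ H_0^{-1}$. The decay estimate is \eqref{eq:N}. The functions $k$ and $V$ are smooth on $\Rs$, with $k(\zeta x) = \zeta k(x)$ and $V(\zeta x) = \zeta^2 V(x)$. This gives the Lipschitz property and the quadratic bounds. The homeomorphism $H_0 \circ \Phi_1$ of $\R^n$ maps the sublevel sets of $N$, which are strictly star-shaped, onto those of $V$.
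\end{proof}

\smallskip
\noindent\textit{Example~\ref{ex:chain} (Cont'd):}
For $y^{(5)} = u$, the field $Jx$ corresponds to the marginally stabilizing law $u = -5y^{(3)} - 4\dot y$, with eigenvalues $0, \pm i, \pm 2i$. The set $\Gamma$ consists of two circles and two points. The feedback of Proposition~\ref{prop:real} is a small Lipschitz perturbation of this linear law.
\hfill$\square$

\section{Application: limits of locally optimal stabilization}\label{sec:appl}
\subsection{Linear systems with state constraints}
\begin{theorem}\label{th:main}
Let $(A,b)$ be a controllable single-input pair of order $n \geq 5$, and let $\beta > 0$. There are a CLF $V$, a globally Lipschitz law $k$ that is smooth on $\Rs$ with $k(0)=0$, and $c_1,c_2>0$, such that on $\Rs$
\[
c_1|x|^2 \leq V \leq c_2|x|^2, \quad \nabla V(Ax + bk) \leq -\beta V.
\]
For every $\mu > 0$, the set $D = \mc{L}_{(V/\mu)}$ is a topological ball with smooth boundary, and the following hold.
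\begin{enumerate}
\item[i)] Under any continuous law that satisfies \eqref{eq:u}, some solution stays in $D$ and bounded away from the origin. In particular, no continuous law that agrees to first order at the origin with a stabilizing LQR stabilizes $D$.
\item[ii)] No CLF $W$ with domain $D$ satisfies $\nabla W(x) = 2x^\top P + o(|x|)$ for a quadratic CLF $x^\top Px$. In particular, $V$ has no merging with any quadratic CLF.
\item[iii)] There is no finite sequence of CLFs from $V$ to a quadratic CLF in which consecutive terms share a control.\hfill$\square$
\end{enumerate}
\end{theorem}
\smallskip

\begin{proof}
All controllable single-input pairs of order $n$ are equivalent under linear feedback and linear changes of coordinates. Hence $(A,b)$ is equivalent to the pair of \S\ref{sec:constr} multiplied by $\beta/(2\eps)$, and this multiplication only rescales time. Propositions~\ref{prop:real} and~\ref{prop:obstr} give $V$, $k$ and i). Note that forward invariance of $D$ implies the second line of \eqref{eq:u}.

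For ii), complete $P$ to a mother pair. Then $Kx$ decreases $W$ near the origin. A partition of unity gives a smooth law that decreases $W$ on $D$ and equals $Kx$ near the origin. It stabilizes $D$, contrary to i).

For iii), let $V_0 = V, \ldots, V_l = x^\top Px$ be such a sequence. For $1 \leq i \leq l$, let $u_i$ be smooth on $\Rs$ and decrease both $V_{i-1}$ and $V_i$. Lemma~\ref{lem:chain}, with $u_0 = k$ and $D_0 = D$, again contradicts i).
\end{proof}

\smallskip
\begin{remark}
Blend $k$ into an LQR law inside $D$. The closed loop keeps $D$ invariant, is locally optimal and, by Lemma~\ref{lem:convex}, has no equilibrium other than the origin. Nevertheless, it fails to attract all of $D$, however the blending is done. Thus the obstruction cannot be found by counting equilibria.
\hfill$\square$
\end{remark}

\subsection{Control-affine systems without constraints}
\begin{corollary}\label{cor:nonlin}
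For $(A,b)$ as in Theorem~\ref{th:main}, there is a smooth system \eqref{eq:aff}, equal to $\dot x = Ax + bu$ on the unit ball and with $g$ compactly supported, such that:
\begin{enumerate}
\item[i)] a globally Lipschitz law stabilizes it globally exponentially;
\item[ii)] no continuous law $u(x) = Kx + o(|x|)$ with $A + bK$ Hurwitz makes all solutions converge to the origin;
\item[iii)] no continuous law that is differentiable at the origin stabilizes it globally exponentially.\hfill$\square$
\end{enumerate}
\end{corollary}
\smallskip

\begin{proof}
Let $\varphi$ be a smooth, compactly supported function equal to $1$ on the unit ball. With $k$ from Theorem~\ref{th:main}, set
\[
f(x) \coloneqq Ax + (1 - \varphi(x))\,b\,k(x), \quad g(x) \coloneqq \varphi(x)\,b.
\]
These fields are smooth. The law $u = k$ yields $\dot x = Ax + bk(x)$, which proves i).

A law $u$ as in ii) yields the closed loop of the linear system under $(1-\varphi)k + \varphi u$. If $\mu$ is so large that $\partial D$ misses the support of $\varphi$, this law satisfies \eqref{eq:u}, and Theorem~\ref{th:main} applies.

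A law as in iii) vanishes at the origin. By rescaling solutions, the exponential estimate passes to the closed-loop linearization. That linearization is then Hurwitz, contrary to ii).
\end{proof}
\smallskip

For this system, the problem of \cite{BSA} has no solution, whichever stabilizing gain is prescribed. Corollary~\ref{cor:nonlin} also shows that the existence of directional derivatives at the origin cannot be dropped from Theorem~\ref{th:star}~ii).

\section{Conclusion and outlook}
For controllable linear systems, a father with strictly star-shaped domain can always be merged with the Riccati function, whether or not the two share a control. Without a condition on the shape, merging can be impossible, for every controllable single-input system of order at least five. Exponential stabilizability by Lipschitz feedback and controllability at the origin do not guarantee that local optimality can be added by continuous static feedback.

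We do not know whether such fathers exist for $n = 3, 4$, or for linear systems with two or more independent inputs. It is also open whether a feedback with nontrivial index can be smooth at the origin, and whether triviality of the index is sufficient for merging.

\end{document}
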